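\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Efficient Instrumented Difference-in-Differences\\ at Any Nuisance Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precisely the local average treatment effect on the treated ($LATT$) can be estimated in staggered instrumented difference-in-differences (IDiD) designs, given the accuracy of each nuisance estimator. The doubly robust estimators of \citet{rp} use one control group and one base period, although the model justifies many such comparisons. We derive the efficiency bound of the full model for panel data and repeated cross-sections. It can be smaller than their variance by an arbitrary factor, but it need not be attainable. Our main result gives the attainable precision with its exact constant: the shortest equal-tailed confidence interval of fixed length solves a convex problem that trades the variance of a weighted sum of comparisons against its second-order bias. Suppose each product of nuisance errors is of smaller or of larger order than $n^{-1/2}$. Then the optimal rule discards the comparisons of the second kind and combines the rest by generalized least squares, provided these identify the $LATT$. A closed-form double machine learning (DML) estimator attains the resulting variance. In repeated cross-sections with not-yet-exposed controls, it improves on the existing estimator without any additional rate condition.
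\end{abstract}

\section{Introduction}

Instrumented difference-in-differences (IDiD) uses the staggered arrival of an instrument to learn the effect of an endogenous treatment. Its target, $LATT(e,t)$, is the period-$t$ effect among the compliers of the cohort first exposed in period $e$ \citep{miyaji}. \citet{rp}, henceforth RP, estimates this parameter with covariates by comparing cohort $e$ with one control group between periods $e-1$ and $t$. RP's main results give the efficient influence function (EIF) of this comparison and estimators that attain its variance (Propositions 2, 6 and 13--16 there). They require that a product of two nuisance errors be $o_P(n^{-1/2})$.

The identifying assumptions say more than one comparison uses, since parallel trends holds for every cohort and period, in both the outcome and the treatment. \citet{csx} show that such overidentification lowers the efficiency bound. They treat staggered difference-in-differences (DiD) and IDiD with a single exposure date, both with panel data.

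Each additional comparison, however, brings its own propensity score and trend regression, and so its own product of errors. Some of these products may be small and others not. An efficiency bound is silent on this case, as it presumes that every remainder is negligible. The known lower bounds for black-box nuisance estimators do not settle it either, because they hold only up to constants and the efficiency gain is a constant. This paper finds the optimal precision, with its constant, for every combination of nonparametric error rates.

\paragraph{Contributions}
There are three, and each covers panel data and repeated cross-sections.

First, we derive the EIF of the full staggered IDiD model (Proposition~\ref{p:eif}). For any set $\cR$ of comparisons that identifies the $LATT$, we also give a DML estimator that needs product rates only on $\cR$ (Proposition~\ref{p:dml}). If $\cR$ contains RP's comparison, its variance is at most RP's, and it can be smaller by any factor. It can also be $\sqrt n$-consistent when RP's rate condition fails.

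Second, and mainly, we solve the minimax problem for given nuisance accuracies (Proposition~\ref{p:main}). Under a mild condition on the first stage, the smallest half-length of an interval that misses with probability at most $\alpha$ on each side is
\[
\frac{1+o(1)}{\theta_D}\,\inf_\beta\Big\{\frac{\Phi^{-1}(1-\alpha)\,\sigma(\beta)}{\sqrt n}+B(\beta)\Big\}.
\]
Here $\theta_D$ is the complier share, $\beta$ ranges over covariate-dependent weights on the comparisons, $\sigma(\beta)$ is the standard deviation of the weighted score, and $B(\beta)$ is its largest possible remainder. The lower bound applies to all estimators.

Third, we evaluate this expression (Proposition~\ref{p:closed}). The rule ``drop the comparisons whose product rate fails and weight the rest efficiently'' cannot be improved, unless some product is of order exactly $n^{-1/2}$. When $\sqrt n$-estimation is impossible, the minimax error also has a closed form.

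\paragraph{Related literature}
Our scores are the doubly robust scores of \citet{sz} and \citet{cs}, as adapted to IDiD by RP. Weighting them by inverse conditional covariances is the idea of \citet{csx}, and Proposition~\ref{p:eif} extends their bound to staggered exposure and repeated cross-sections. \citet{dk} weight control cohorts within each period, and \citet{ms} chain one-period comparisons. With two periods, \citet{chang} uses a score for repeated cross-sections that involves only the control trend. None of these papers gives a lower bound that depends on nuisance accuracy.

We use the structure-agnostic framework of \citet{bkw}. In it, \citet{js} prove that the product rate is optimal up to constants for a large class of functionals with one pair of nuisances. Our problem has several nuisances linked by testable restrictions, and we obtain the constant. Our lower bound uses random local perturbations as in \citet{rtlv}, and balanced partitions similar to those of \citet{js}. The additional difficulty is that the perturbations must bias the comparisons without creating a detectable violation of parallel trends. Knowledge of a learner's function class is a different form of information and can permit faster rates \citep{gu}.

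That efficiency bounds can be unattainable without smoothness goes back to work such as \citet{rr}. Reasons for departing from the efficient score in higher-order theory appear in \citet[Section 6.4]{rltv} and \citet{et}. Our length criterion is that of \citet{huber}. The duality between bias--variance trade-offs and least favorable subproblems is due to \citet{donoho}. \citet{ak} apply it to moment conditions that are assumed to be locally misspecified. Here the moment conditions hold exactly, and we show that nuisance error has the same effect as such misspecification.

\paragraph{Organization of the paper}
Section~\ref{s:id} sets out the model and its efficiency bound. Section~\ref{s:est} contains the estimator and the minimax results, and Section~\ref{s:ex} works out two examples. The appendices contain all proofs.

\paragraph{Notation}
$P_n$ is the sample average, $\|\cdot\|_{2,Q}$ the $L^2(Q)$ norm, $|\cdot|$ the Euclidean norm, $\mathrm{TV}$ total variation distance, and $\Phi$ the standard normal distribution function. We write $\E$ for expectation and $E$ for the exposure cohort. The letter $K$ denotes constants that do not depend on $n$.

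\section{Identification}\label{s:id}

\subsection{Setup}

There are periods $s=1,\dots,\mathcal T$ and covariates $X$ in a Euclidean space. The date $E$ of first exposure has support $\mathcal G\subseteq\{2,\dots,\mathcal T,\infty\}$, with $\infty\in\mathcal G$. Let $\pi_g(x)=P(E=g\mid X=x)$. The binary treatment is $D_s=D_s(E)$ and the outcome is $Y_s=Y_s(D_s)$, which builds in exclusion and the absence of carryover. Put
\[
W_s=(Y_s,D_s),\qquad W_s(\infty)=\big(Y_s(D_s(\infty)),D_s(\infty)\big).
\]
Fix a cohort $e$ and a period $t\ge e$. Write $E_e=\one\{E=e\}$ and $\rho=\E E_e$, and let $Q$ be the law of $X$ given $E=e$. The target is
\[
\tau=LATT(e,t)=\E[Y_t(1)-Y_t(0)\mid E=e,\ D_t(e)>D_t(\infty)].
\]

\subsection{Identifying assumptions}

\begin{assumption}[Sampling]\label{a:samp}
$|Y_s|\le\bar y$ for a fixed $\bar y$, and we observe $n$ independent copies of $O$. With panel data, $O=(X,E,W_1,\dots,W_{\mathcal T})$. With repeated cross-sections, $O=(X,E,T,W_T)$, where $T$ is independent of the unit's other variables and has fixed probabilities $\lambda_s=P(T=s)>0$.
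\end{assumption}

\begin{assumption}[IDiD]\label{a:idid}
For every $g\in\mathcal G$: $\pi_g(X)>0$; $D_s(g)=D_s(\infty)$ for $s<g$; and $D_s(g)\ge D_s(\infty)$ for $s\ge g$. The trend $\E[W_s(\infty)-W_{s-1}(\infty)\mid X,E=g]$ does not depend on $g$. Compliers have positive probability in cohort $e$ in period $t$.
\end{assumption}

The trend condition is RP's Assumptions 6 and 7, which are stated there for all cohorts and periods. We impose no anticipation almost surely, so that it carries over from treatments to outcomes. Let $\cM$ be the set of laws of $O$ compatible with both assumptions. Define
\[
w_{g,s}(x)=\E[W_s\mid X=x,E=g],\qquad
\omega_{g,s}=w_{g,s}-w_{g,1}-(w_{\infty,s}-w_{\infty,1}),
\]
and mark their two components by superscripts $Y$ and $D$. Assumption~\ref{a:idid} gives $\omega_{g,s}(X)=\E[W_s-W_s(\infty)\mid X,E=g]$. Hence $\omega_{g,s}=0$ for $s<g$, and, as in RP's Propositions 1 and 5,
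\[
\tau=\theta_Y/\theta_D,\qquad(\theta_Y,\theta_D)=\E_Q[\omega_{e,t}(X)].
\]

\subsection{Comparisons and weights}

\paragraph{Control groups}
Let $\cK=\mathcal G\setminus\{e\}$. For each $k\in\cK$ fix a set $A_k\subseteq\cK$ with smallest element $k$. The leading choices are the single cohort $\{k\}$ and the not-yet-exposed group $\{g\in\cK:g\ge k\}$. In all cases $A_\infty$ is the never-exposed group. Put
\[
C_k=\one\{E\in A_k\},\qquad r_k(x)=\pi_e(x)/P(C_k=1\mid X=x).
\]
Thus $r_k$ is the odds $p/(1-p)$ of RP's generalized propensity score.

\paragraph{Differences}
For each $s\ge2$ fix a base period $s^-<s$. The leading choices are $s-1$ and $\min(s,e)-1$. An index $j$ is either $(s,Y)$ or $(s,D)$, and $s_j$ denotes its date. With panel data, let $V_{(s,Y)}=Y_s-Y_{s^-}$ and $V_{(s,D)}=D_s-D_{s^-}$. With repeated cross-sections, take the same differences after replacing $W_s$ by
\begin{equation}\label{e:pseudo}
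w_{E,s}(X)+\one\{T=s\}\{W_T-w_{E,s}(X)\}/\lambda_s .
\end{equation}
The mean of \eqref{e:pseudo} given $(X,E)$ is unchanged if $w$ is replaced by any other bounded function. In both settings, let $m_g(x)$ and $\Sigma_g(x)$ be the mean and covariance of $V=(V_j)_j$ given $X=x$ and $E=g$. Let $\mu=m_\infty$. Then
\begin{equation}\label{e:pt}
m_{g,j}=\mu_j\quad\text{whenever }g>s_j .
\end{equation}
Let $\cS$ consist of the periods $t,t^-,(t^-)^-,\dots$ that are at least $e$. Let $c^Y$ and $c^D$ be the indicator vectors of $\{(s,Y):s\in\cS\}$ and $\{(s,D):s\in\cS\}$.

\paragraph{Weights}
A \emph{comparison} is a pair in $\cI=\{(k,j):k\in\cK,\ k>s_j\}$. Its doubly robust score is
\[
\phi_{kj}=\{E_e-r_k(X)C_k\}\{V_j-\mu_j(X)\}.
\]
A weight function $\beta(x)$ is \emph{admissible for} a vector $c$ if it takes its values in
\[
\cA(c)=\Big\{\beta\in\mathbb R^{\cI}:\ \sum_k\beta_{kj}=c_j\text{ whenever }s_j\ge e\Big\}.
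\]
Weights on comparisons dated before $e$ are unrestricted.

\begin{lemma}[Remainder term]\label{l:rem}
Let $P\in\cM$. Let $\tilde\phi$ be $\phi$ computed with arbitrary bounded functions $\tilde r,\tilde\mu,\tilde w$. If $\beta$ is bounded and admissible for $\kappa_Yc^Y+\kappa_Dc^D$, where $\kappa_Y,\kappa_D\in\mathbb R$, then
\[
\rho^{-1}\E[\beta(X)^\top\tilde\phi]=\kappa_Y\theta_Y+\kappa_D\theta_D+\E_Q\sum_{(k,j)\in\cI}\beta_{kj}u_kv_j,
\]
where $u_k=1-\tilde r_k/r_k$ and $v_j=\mu_j-\tilde\mu_j$.
\end{lemma}
\noindent Proof in Section~\ref{s:prelim}.

\subsection{The efficiency bound}

\begin{assumption}[Regularity]\label{a:reg}
For a constant $\underline c>0$ and all $x$ and $g$: (a) $\pi_g(x)\ge\underline c$; (b) $\Sigma_g(x)\succeq\underline cI$; (c) $\underline c\le\omega^D_{g,s}(x)\le w^D_{g,s}(x)-\underline c$ for $s\ge g$. Moreover, (d) the law of $X$ has no atoms.
\end{assumption}

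Part (c) says that exposed cohorts contain both compliers and always-takers. Parts (c) and (d) serve only the optimality claims.

From now on $c=c^Y-\tau c^D$, and ``admissible'' alone refers to this $c$. Put
\[
\Omega(x)=\E[\phi\phi^\top\mid X=x],\qquad\sigma^2(\beta)=\rho^{-2}\E[\beta(X)^\top\Omega(X)\beta(X)].
\]
A set $\cR\subseteq\cI$ is \emph{covering} if every $j$ with $s_j\in\cS$ occurs in one of its pairs. For such a set, let $\Omega_\cR$ be the corresponding block of $\Omega$. Let $\Gamma$ be the matrix that maps $\beta\in\mathbb R^\cR$ to the sums $\sum_k\beta_{kj}$, for those $j$ with $s_j\ge e$ that occur in $\cR$. Restricting $c$ to these $j$, the admissible weight supported on $\cR$ that minimizes $\sigma$ is
\begin{equation}\label{e:gls}
\beta_\cR=\Omega_\cR^{-1}\Gamma^\top(\Gamma\Omega_\cR^{-1}\Gamma^\top)^{-1}c,\qquad
\sigma_\cR^2:=\sigma^2(\beta_\cR)=\rho^{-2}\E\big[c^\top(\Gamma\Omega_\cR^{-1}\Gamma^\top)^{-1}c\big].
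\end{equation}
Enlarging $\cR$ can only decrease $\sigma_\cR$.

\begin{proposition}[EIF]\label{p:eif}
Let $P\in\cM$ satisfy Assumption~\ref{a:reg}(a)--(c). The EIF of $\tau$ in $\cM$ is $\beta_\cI^\top\phi/(\rho\theta_D)$, and the efficiency bound is $\sigma_\cI^2/\theta_D^2$.
\end{proposition}
\noindent Proof in Section~\ref{s:pfeif}.

\medskip
To compare with RP, take $s^-=\min(s,e)-1$, so that $\cS=\{t\}$. Let $C_k$, with $k>t$, be either of RP's control indicators. RP's comparison is then $\cR_0=\{(k,(t,Y)),(k,(t,D))\}$.

\begin{proposition}[Comparison with RP]\label{p:comp}
Let $P\in\cM$ satisfy Assumption~\ref{a:reg}(a)--(b). Let $V^{RP}$ be the bound in RP's Proposition 2 or 6, evaluated on the pooled sample. With panel data, $\theta_D^2V^{RP}=\sigma_{\cR_0}^2$. With repeated cross-sections,
\begin{equation}\label{e:gap}
\theta_D^2V^{RP}=\sigma_{\cR_0}^2+\rho^{-2}\big(\lambda_t^{-1}+\lambda_{e-1}^{-1}\big)\E[C_kr_k(X)^2\xi^2],
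\end{equation}
where $\xi=(1,-\tau)\cdot\{w_{E,1}(X)-\E[w_{E,1}(X)\mid X,C_k=1]\}$.
\end{proposition}
\noindent Proof in Section~\ref{s:pfeif}.

\begin{remark}
The last term of \eqref{e:gap} is the cost of pooling control cohorts whose levels differ, which parallel trends allows. Suppose the control group has at least two cohorts. Adding a large constant to the outcomes of one of them leaves $\sigma_{\cR_0}$ unchanged and makes this term arbitrarily large.
\end{remark}

\section{Estimation and inference}\label{s:est}

\subsection{Double machine learning}

Fix a covering set $\cR$ and split the sample into a fixed number of equal folds \citep{dml}. For each fold, use the other folds to estimate $\Omega_\cR$, the functions $r_k$ and $\mu_j$ that occur in $\cR$, and, with repeated cross-sections, the levels $w$. Let $\hat\phi$ be the resulting scores. Let $\hat\beta^Y$ and $\hat\beta^D$ be the weights \eqref{e:gls} with $\hat\Omega_\cR$ in place of $\Omega_\cR$, and with $c^Y$ and $c^D$ in place of $c$. The estimator is
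\[
\hat\tau_\cR=P_n[\hat\beta^{Y\top}\hat\phi]\big/P_n[\hat\beta^{D\top}\hat\phi].
\]

\begin{proposition}[DML in both data settings]\label{p:dml}
Let $P\in\cM$ satisfy Assumption~\ref{a:reg}(a)--(b). Suppose the nuisance estimators are uniformly bounded and $L^2$-consistent in probability, $\hat\Omega_\cR$ is symmetric with eigenvalues bounded away from zero, and
\begin{equation}\label{e:rate}
\|\hat r_k-r_k\|_{2,Q}\,\|\hat\mu_j-\mu_j\|_{2,Q}=o_P(n^{-1/2})\quad\text{for }(k,j)\in\cR .
\end{equation}
Then
\[
\sqrt n(\hat\tau_\cR-\tau)=\frac{\sqrt n\,P_n[\beta_\cR^\top\phi]}{\rho\theta_D}+o_P(1)\ \overset{d}{\to}\ N(0,\sigma_\cR^2/\theta_D^2).
\]
The variance is consistently estimated by $P_n[\{(\hat\beta^Y-\hat\tau_\cR\hat\beta^D)^\top\hat\phi\}^2]/(P_n[\hat\beta^{D\top}\hat\phi])^2$. The same holds if $\hat\phi$ uses sample shares in place of the $\lambda_s$.
\end{proposition}
\noindent Proof in Section~\ref{s:pfdml}.

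\begin{remark}
No rate is needed for $\hat w$ or $\hat\Omega_\cR$, and bounded regressions can be estimated consistently without smoothness assumptions \citep{stone}. With repeated cross-sections, RP's Proposition 12 requires product rates for the control means in both periods. For $\cR_0$, condition \eqref{e:rate} involves only their difference. The gain in \eqref{e:gap} is therefore obtained under weaker rate conditions than RP's.
\end{remark}

\subsection{Optimal precision for given nuisance accuracy}

Following \citet{bkw} and \citet{js}, we now treat the nuisance estimates as given and ask what their error bounds allow. The estimates are represented by a \emph{pilot law} $P_0\in\cM$. It may depend on $n$, and it satisfies Assumption~\ref{a:reg} with a fixed $\underline c$. In this subsection, symbols such as $r,\mu,\phi,\sigma,\tau$ refer to $P_0$, and a superscript $P$ marks another law.

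Let $\epsilon_k$ and $\delta_j$ bound the errors of $r_k$ and $\mu_j$, and let $\zeta$ be a localization radius. These depend on $n$, with
\begin{equation}\label{e:range}
\sqrt n\min_{k,j}(\epsilon_k,\delta_j)\to\infty,\qquad\max_{k,j}(\epsilon_k,\delta_j)=o(\zeta),\qquad\zeta\to0 .
\end{equation}
So each nuisance is estimated consistently at some slower than parametric rate, and $\zeta$ may vanish arbitrarily slowly. The laws compatible with this information are
\begin{align*}
\cN_n=\big\{P\in\cM:\ &\mathrm{TV}(P,P_0)\le\zeta,\\
&\|1-r_k/r_k^P\|_{2,Q^P}\le\epsilon_k\text{ and }\|\mu_j^P-\mu_j\|_{2,Q^P}\le\delta_j\text{ for all }k,j\big\}.
\end{align*}
Estimators may use $P_0$ and all these numbers. For $\alpha\in(0,1/2)$, let $\ell_n(\alpha)$ be the infimum of the $\ell$ for which some estimator satisfies
\begin{equation}\label{e:tails}
P(\hat\tau-\tau^P>\ell)\le\alpha\quad\text{and}\quad P(\hat\tau-\tau^P<-\ell)\le\alpha\qquad\text{for all }P\in\cN_n .
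\end{equation}

By Lemma~\ref{l:rem}, the remainder of a bounded weight $\beta$ is at most
\[
B(\beta)=\sup\E\sum_{(k,j)\in\cI}\beta_{kj}(\tilde X)u_kv_j
\]
in absolute value. The supremum is over all jointly distributed $(\tilde X,u,v)$ with $\E u_k^2\le\epsilon_k^2$ and $\E v_j^2\le\delta_j^2$. Point masses and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:Bbounds}
\max_{(k,j)}\epsilon_k\delta_j\sup|\beta_{kj}|\ \le\ B(\beta)\ \le\ \sum_{(k,j)}\epsilon_k\delta_j\sup|\beta_{kj}| .
\end{equation}
For $z>0$ define
\[
\Lambda_n(z)=\inf\{z\sigma(\beta)/\sqrt n+B(\beta):\ \beta\text{ bounded and admissible}\}.
\]
Finally, with $\bar\epsilon_s=\min\{\epsilon_k:k\in\cK,\ k>s\}$, put
\[
R_Y=\sum_{s\in\cS}\bar\epsilon_s\delta_{(s,Y)},\qquad R_D=\sum_{s\in\cS}\bar\epsilon_s\delta_{(s,D)},\qquad R=R_Y+|\tau|R_D .
\]

\begin{proposition}[Main result: exact minimax precision]\label{p:main}
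In either data setting, let $P_0$ be as above, let \eqref{e:range} hold, and put $z=\Phi^{-1}(1-\alpha)$. Then $\ell_n(\alpha)\ge(1-o(1))\Lambda_n(z)/\theta_D$. If also
\begin{equation}\label{e:first}
\zeta R_D=o(n^{-1/2}+R),
\end{equation}
then
\[
\ell_n(\alpha)=(1+o(1))\,\Lambda_n(z)/\theta_D,
\]
and this value is approached by ratios of weighted doubly robust scores.
\end{proposition}
\noindent Proof in Section~\ref{s:pfmain}.

\medskip
Condition \eqref{e:first} holds if $R_D=O(n^{-1/2})$, as under RP's rate condition. It also holds if $R_D=O(R_Y)$, or if $|\tau|$ stays away from zero.

\begin{proposition}[Closed forms]\label{p:closed}
Let $P_0$ be as above and let \eqref{e:range} hold.
\begin{enumerate}
\item[(a)] For every $z>0$, $R+z/(K\sqrt n)\le\Lambda_n(z)\le R+Kz/\sqrt n$. In particular, if $\sqrt nR\to\infty$ and \eqref{e:first} holds, then $\ell_n(\alpha)=(1+o(1))R/\theta_D$.
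\item[(b)] Suppose $\sqrt n\epsilon_k\delta_j$ tends to $0$ on a covering set $\cR$ and to $\infty$ on $\cI\setminus\cR$. Then
\[
\sqrt n\,\ell_n(\alpha)=\Phi^{-1}(1-\alpha)\frac{\sigma_\cR}{\theta_D}+o(1),\qquad
\inf_{\hat\tau}\sup_{P\in\cN_n}n\E_P(\hat\tau-\tau^P)^2\ge\frac{\sigma_\cR^2}{\theta_D^2}-o(1).
\]
\end{enumerate}
\end{proposition}
\noindent Proof in Section~\ref{s:pfclosed}.

\begin{remark}
Part (b) shows that the variance in Proposition~\ref{p:dml} is the best possible. If all errors are $o(n^{-1/4})$, then $\cR=\cI$ and the efficiency bound is attained. If RP's product condition holds but the remaining nuisances converge slowly enough, then $\cR=\cR_0$. In that case RP's panel estimator is optimal, however far its variance lies above the efficiency bound. RP's estimator for repeated cross-sections is then optimal only if the last term of \eqref{e:gap} vanishes.
\end{remark}

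\section{Examples}\label{s:ex}

Both examples are exact calculations with panel data, first differences and $A_k=\{k\}$.

\subsection{Example 1: The value of a pre-exposure period}

Let $\mathcal T=e=t=3$, $\mathcal G=\{3,\infty\}$, $\pi_3=1/2$ and $\tau=0$. Under $P_0$, let $X$ be independent of the other variables. Within each cohort, let $Y_2-Y_1$ and $Y_3-Y_2$ have unit variances and correlation $\varrho\in(0,1)$, and be independent of the treatments. Suppose the period-3 products are $o(n^{-1/2})$, which is RP's condition, and that $\sqrt n\epsilon_\infty\delta_{(2,Y)}\to\kappa\in[0,\infty]$.

With weight $\beta(x)$ on $Y_2-Y_1$ we have $\sigma^2\ge4\E[1+2\varrho\beta+\beta^2]$, with equality if $D_2-D_1$ gets no weight. By \eqref{e:Bbounds} and Jensen's inequality, constant weights suffice. For finite $\kappa$ we therefore minimize $2z(1+2\varrho\beta+\beta^2)^{1/2}+\kappa|\beta|$, while $\kappa=\infty$ forces $\beta\to0$. This gives
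\[
\sqrt n\,\theta_D\,\ell_n(\alpha)\to
\begin{cases}
\kappa\varrho+\sqrt{(1-\varrho^2)(4z^2-\kappa^2)},&\kappa\le2z\varrho,\\
2z,&\kappa\ge2z\varrho .
\end{cases}
\]
RP's interval corresponds to $2z$. At $\kappa=0$ the optimal variance is $1-\varrho^2$ times RP's, a factor that can be arbitrarily small. The gain shrinks as $\kappa$ grows and disappears at $\kappa=2z\varrho$.

\subsection{Example 2: Root-$n$ inference when the single comparison fails}

Let $\mathcal T=t=3$, $e=2$ and $\mathcal G=\{2,3,\infty\}$. Take $\epsilon_3=n^{-0.4}$ and $\epsilon_\infty=n^{-0.2}$. Take $\delta_j=n^{-0.2}$ in period 2 and $\delta_j=n^{-0.4}$ in period 3. RP's estimator must use the never-exposed cohort for both periods, so its worst-case remainder has order $n^{-0.4}$. Using cohort 3 for period 2 and the never-exposed cohort for period 3 gives a covering set $\cR$ whose products equal $n^{-0.6}$. Hence $\hat\tau_\cR$ is asymptotically normal at rate $\sqrt n$, and by Proposition~\ref{p:closed}(b) its variance is optimal.

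\section{Conclusion}

The precision attainable in staggered IDiD depends on which comparisons have accurate nuisance estimates. The variance of one doubly robust comparison and the efficiency bound of the full model are two cases of a single minimax formula.

The results require bounded outcomes, overlap for all cohorts and nonsingular conditional covariances. These conditions go beyond those stated by RP, and the last excludes one-sided compliance. The estimator $\hat\tau_\cR$ needs to know only which product rates hold. When a product has order exactly $n^{-1/2}$, the optimal weights also need the numerical error bounds. We do not address adaptation to unknown accuracies.

\appendix

\section{Proofs: Efficiency and estimation}

\subsection{Building blocks}\label{s:prelim}

\begin{proof}[Proof of Lemma~\ref{l:rem}]
Whatever $\tilde w$ is, the differences have mean $m_E(X)$ given $(X,E)$. For $(k,j)\in\cI$, every cohort in $A_k$ exceeds $s_j$, so $C_k(m_{E,j}-\mu_j)=0$ by \eqref{e:pt}. Also $\E[E_e-\tilde r_kC_k\mid X]=\pi_eu_k$. Therefore
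\[
\E[\tilde\phi_{kj}\mid X]=\pi_e\,(m_{e,j}-\mu_j+u_kv_j).
\]
Since $m_{e,j}=\mu_j$ for $s_j<e$, admissibility gives $\sum\beta_{kj}(m_{e,j}-\mu_j)=(\kappa_Yc^Y+\kappa_Dc^D)^\top(m_e-\mu)$. The date-$s$ entries of $m_e-\mu$ are $\omega_{e,s}-\omega_{e,s^-}$, whose sum over $\cS$ is $\omega_{e,t}$. Integrating over $X$ proves the claim.
\end{proof}

Assumption~\ref{a:reg}(a)--(b) is in force from here on. For a vector $f$ indexed by cohorts, let
\[
[f]_k=\sum_{g\in A_k}\pi_gf_g\Big/\sum_{g\in A_k}\pi_g .
\]
For every $s\ge1$, the map $(f_g)_{g\in\cK,\,g>s}\mapsto([f]_k)_{k\in\cK,\,k>s}$ is triangular with diagonal entries at least $\underline c$. It preserves constant vectors and has a uniformly bounded inverse. We call this property \emph{triangularity}.

Put $U=V-m_E(X)$, $\chi=c^\top(m_e-\mu)$, and
\[
a_{g,j}(\beta)=\sum_k\beta_{kj}\big(\one\{g=e\}-r_k\one\{g\in A_k\}\big).
\]
Then $\beta^\top\phi=a_E(\beta)^\top(V-\mu)$ for every $\beta$. The cancellations in the preceding proof give $\E_Q\chi=0$ and
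\begin{equation}\label{e:decomp}
\beta^\top\phi=E_e\chi+a_E(\beta)^\top U\ \text{ on }\cA(c),\qquad
\beta^\top\phi=a_E(\beta)^\top U\ \text{ on }\cA(0).
\end{equation}
The matrix $(\one\{g\in A_k\})_{g,k\in\cK}$ is triangular with unit diagonal, and $r_k\ge\underline c$. Hence $\beta^\top\Omega\beta\ge\sum_g\pi_ga_g^\top\Sigma_ga_g\ge|\beta|^2/K$. As $\phi$ is bounded, the eigenvalues of $\Omega$ lie in $[1/K,K]$. So $\sigma(\beta)$ and $\|\beta\|_{2,Q}$ are equivalent norms, uniformly in $n$. Admissible weights have $\sigma(\beta)\ge1/K$, because $c_{(t,Y)}=1$.

\begin{lemma}[First-order condition]\label{l:foc}
Fix $x$. Let $\beta\in\cA(c)$, $\gamma>0$ and $b\in\mathbb R^\cI$ be such that $\gamma\Omega\beta+\pi_eb$ is orthogonal to $\cA(0)$. Put $d_g=\gamma\Sigma_ga_g(\beta)$ and $\nu_j=d_{\infty,j}-b_{\infty j}$. Then $\gamma|\beta|\le K(\gamma+|b|)$, and
\begin{equation}\label{e:foc}
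[d_{\cdot,j}]_k=\nu_j+b_{kj}\ \text{ for }(k,j)\in\cI,\qquad d_{e,j}=\nu_j\ \text{ for }s_j<e .
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta^0\in\cA(c)$ with $|\beta^0|\le K$. The identity $(\beta-\beta^0)^\top(\gamma\Omega\beta+\pi_eb)=0$ and the eigenvalue bounds give $\gamma|\beta-\beta^0|\le K(\gamma+|b|)$. For $\beta'\in\cA(0)$, \eqref{e:decomp} gives
\[
\gamma\beta'^\top\Omega\beta=\sum_g\pi_ga_g(\beta')^\top d_g=\pi_e\sum_{(k,j)}\beta'_{kj}\big(d_{e,j}-[d_{\cdot,j}]_k\big).
\]
Thus $d_{e,j}-[d_{\cdot,j}]_k+b_{kj}$ vanishes if $s_j<e$, and does not depend on $k$ if $s_j\ge e$. Comparing with $k=\infty$ yields \eqref{e:foc}.
\end{proof}

\begin{lemma}[Perturbations within the model]\label{l:tilt}
Let $P_0\in\cM$ satisfy Assumption~\ref{a:reg}(a)--(c). Let scalars $y_g(x)$ and vectors $d_g(x)$ be bounded by a sufficiently small constant, with $\E y_E(X)=0$. Then
\[
f=\{1+y_E(X)\}\{1+d_E(X)^\top\Sigma_E(X)^{-1}U\}
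\]
is the $P_0$-density of a law $P$. Under $P$, the pair $(X,E)$ has $P_0$-density $1+y_E(X)$, $m_g^P=m_g+d_g$, and $\sup|w^P-w|\le K\sup|d|$. If, for each $j$, the shift $d_{g,j}$ is the same for all $g>s_j$, then $P\in\cM$.
\end{lemma}

\begin{proof}
Given $(X,E)$, the vector $U$ is bounded, has mean zero and has covariance $\Sigma_E$. This gives all claims but the last. With repeated cross-sections $\E[U\mid X,E,T]=0$, so $T$ keeps its law and stays independent of $(X,E)$.

If the shifts are common, $P$ satisfies \eqref{e:pt}, and induction on $s$ gives $\omega^P_{g,s}=0$ for $s<g$. By Assumption~\ref{a:reg}(c), $\underline c/2\le\omega^{P,D}_{g,s}\le w^{P,D}_{g,s}$ for $s\ge g$.

It remains to construct potential outcomes. With repeated cross-sections, first generate a panel by drawing the $W_s$ independently given $(X,E)$. Consider a unit in cohort $g$. For $s<g$, set $D_s(\infty)=D_s$ and $Y_s(0)=Y_s(1)=Y_s$. For $s\ge g$, obtain $D_s(\infty)$ from $D_s$ by changing a one to a zero with probability $\omega^{P,D}_{g,s}/w^{P,D}_{g,s}$. Set $Y_s(D_s)=Y_s$ and $Y_s(1)-Y_s(0)=\omega^{P,Y}_{g,s}/\omega^{P,D}_{g,s}$. In all periods set $D_s(g)=D_s$, and $D_s(g')=D_s(\infty)$ for $g'\ne g$. No anticipation and monotonicity hold by construction. Finally,
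\[
\E_P[W_s(\infty)\mid X,E=g]=w^P_{g,s}-\omega^P_{g,s}=w^P_{g,1}+w^P_{\infty,s}-w^P_{\infty,1},
\]
so trends are parallel.
\end{proof}

\subsection{Efficiency bounds}\label{s:pfeif}

\begin{proof}[Proof of Proposition~\ref{p:eif}]
Let $\beta=\beta_\cI$. We take the tangent set generated by paths $P_h\in\cM$ with densities $1+hS+o(h)$ uniformly, where $S$ is bounded. Apply Lemma~\ref{l:rem} under $P_h$ with the nuisances of $P$. Both $u$ and $v$ are $O(h)$, so
\[
\E_{P_h}[\beta^\top\phi]=\rho^{P_h}\theta_D^{P_h}(\tau^{P_h}-\tau)+O(h^2).
\]
Hence $\beta^\top\phi/(\rho\theta_D)$ is a gradient.

Since $\beta$ minimizes $\beta^\top\Omega\beta$ over $\cA(c)$, Lemma~\ref{l:foc} applies with $\gamma=1$ and $b=0$. Triangularity then gives $d_{g,j}=\nu_j$ for all $g>s_j$. By Lemma~\ref{l:tilt}, the densities $(1+hE_e\chi)(1+ha_E(\beta)^\top U)$ form a path in $\cM$. Its score is $\beta^\top\phi$ by \eqref{e:decomp}. The gradient thus lies in the tangent set and is the EIF.
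\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
The only admissible weight on $\cR_0$ is $(1,-\tau)$, and $\E[C_kr_k]=\rho$. With panel data, RP's influence function is therefore $\beta_{\cR_0}^\top\phi/(\rho\theta_D)$.

With repeated cross-sections, the two functions agree off $\{C_k=1\}$. On $\{C_k=1\}$, RP centers $W_T$ at $\E[w_{E,T}(X)\mid X,T,C_k=1]$, whereas we center it at $w_{E,T}(X)$. By parallel trends, the gap between these centers is the same in periods $1$, $e-1$ and $t$. So $\rho\theta_D$ times RP's influence function equals
\[
\beta_{\cR_0}^\top\phi-C_kr_k\xi\big(\one\{T=t\}/\lambda_t-\one\{T=e-1\}/\lambda_{e-1}\big).
\]
On $\{C_k=1\}$ the first term has mean zero given $(X,E,T)$, and the second is a function of $(X,E,T)$. The two are orthogonal, which gives \eqref{e:gap}.
\end{proof}

\subsection{The DML estimator}\label{s:pfdml}

\begin{proof}[Proof of Proposition~\ref{p:dml}]
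Let $\beta^Y$ and $\beta^D$ be the population versions of $\hat\beta^Y$ and $\hat\beta^D$. Fix a fold and condition on the others. The weight $\hat\beta^Y$ is bounded, supported on $\cR$ and admissible for $c^Y$. It is a Lipschitz function of $\hat\Omega_\cR$, so $\hat\beta^{Y\top}\hat\phi-\beta^{Y\top}\phi$ has $L^2$ norm $o_P(1)$. By Chebyshev's inequality, the centered fold average of this difference is $o_P(n^{-1/2})$. Its mean is also $o_P(n^{-1/2})$, by Lemma~\ref{l:rem}, the Cauchy--Schwarz inequality and \eqref{e:rate}. Thus
\[
P_n[\hat\beta^{Y\top}\hat\phi]=P_n[\beta^{Y\top}\phi]+o_P(n^{-1/2}),
\]
and likewise for $D$. Now $\beta^Y-\tau\beta^D=\beta_\cR$, $\E[\beta_\cR^\top\phi]=0$ and $\E[\beta^{D\top}\phi]=\rho\theta_D$. This gives the expansion, and the central limit theorem gives the limit. The variance estimator is consistent by boundedness and $L^2$ convergence.

Using sample shares changes each average by a sum over $s$ of products of two factors. The first is $\hat\lambda_s^{-1}-\lambda_s^{-1}=O_P(n^{-1/2})$. The second is an average of $\one\{T=s\}(W_T-\hat w_{E,s})$ with bounded coefficients depending on $(X,E)$ and the other folds, which is $o_P(1)$.
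\end{proof}

\section{Proofs: Minimax precision}

Throughout this appendix $P_0$ is the pilot law. Note that $\theta_D\ge\underline c$ and $|\tau|\le K$. We first reduce to nuisance errors that are bounded pointwise. We then turn a saddle point of the reduced problem into a family of laws in $\cN_n$.

\subsection{Truncation}

For $M\ge1$, call a pair $(u,v)$ of functions of $x$ \emph{$M$-feasible} if, for all $k$ and $j$,
\[
\|u_k\|_{2,Q}\le\epsilon_k,\quad\sup|u_k|\le M\epsilon_k,\quad\|v_j\|_{2,Q}\le\delta_j,\quad\sup|v_j|\le M\delta_j .
\]
Let $\mathcal B_M$ be the closed convex hull in $L^2(Q)$ of the products $(u_kv_j)_{(k,j)\in\cI}$ of such pairs. It is weakly compact, and its elements satisfy $|b_{kj}|\le M^2\epsilon_k\delta_j$. Put
\[
B_M(\beta)=\max_{b\in\mathcal B_M}\E_Q[\beta^\top b],\qquad
\Lambda_{n,M}(z)=\inf_\beta\{z\sigma(\beta)/\sqrt n+B_M(\beta)\},
\]
with the infimum over square-integrable admissible $\beta$. For bounded $\beta$ we have $B_M(\beta)\le B(\beta)$.

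\begin{lemma}\label{l:trunc}
For each $\eta>0$ there is an $M$, not depending on $n$, with the following property. For every square-integrable admissible $\beta$ there is an admissible $\beta'$ with
\[
\sup|\beta'|\le M\sigma(\beta),\qquad\sigma(\beta')\le(1+\eta)\sigma(\beta),\qquad B(\beta')\le(1+\eta)B_M(\beta).
\]
In particular, $\Lambda_{n,M}(z)\le\Lambda_n(z)\le(1+\eta)\Lambda_{n,M}(z)$.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1/8)$ and let $\tilde\beta_{kj}=\epsilon_k\delta_j\beta_{kj}/B_1(\beta)$. Take $u_k=\epsilon_k\operatorname{sgn}\beta_{kj}$, $v_j=\delta_j$ and all other coordinates zero. This shows that $B_1(\beta)>0$ and $\E_Q|\tilde\beta_{kj}|\le1$. So, with $Q$-probability at least $1-\kappa$, $\tilde\beta$ lies in the cube with half-side $|\cI|/\kappa$ centered at zero.

Cut this cube into $N$ boxes of side at most $\kappa$, and let $F_i$ be the set where $\tilde\beta$ lies in box $i$. Keep the boxes with $Q(F_i)\ge\kappa/N$. Let $F$ be the set of $x$ that lie in a kept $F_i$ and satisfy $|\beta(x)|^2\le\|\beta\|_{2,Q}^2/\kappa$. Then $Q(F^c)\le3\kappa<1/2$, so some $x_0\in F$ has $|\beta(x_0)|^2\le2\|\beta\|_{2,Q}^2$. Set $\beta'=\beta$ on $F$ and $\beta'=\beta(x_0)$ elsewhere. This weight is admissible, with
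\[
\sup|\beta'|\le K\kappa^{-1/2}\sigma(\beta),\qquad\sigma^2(\beta')\le(1+K\kappa)\sigma^2(\beta).
\]
Rescale $\beta'$ by the same factors to get $\tilde\beta'$. All its values lie in kept boxes.

Now take any $(\tilde X,u,v)$ allowed in the definition of $B$. Let $y\in\mathbb R^q$ list the variables $u_k/\epsilon_k$ and $v_j/\delta_j$. For each kept box put
\[
G_i=\E\big[yy^\top\one\{\tilde\beta'(\tilde X)\in\text{box }i\}\big]/Q(F_i).
\]
The diagonal entries of $G_i$ are at most $N/\kappa$. Since $Q$ has no atoms, we can split $F_i$ into $q$ parts of equal mass. On the $l$th part let $y'(x)$ be $\sqrt q$ times the $l$th column of $G_i^{1/2}$, and let $y'=0$ off the kept sets. Then $\E_Q[y'y'^\top\one_{F_i}]=Q(F_i)G_i$, and the coordinates of $y'$ are bounded by $(qN/\kappa)^{1/2}$. So $y'$ corresponds to an $M$-feasible pair $(u',v')$ once $M\ge(qN/\kappa)^{1/2}$.

If $\tilde\beta'$ and $\tilde\beta$ are replaced by the centers of their boxes, then $\E\sum\beta'_{kj}u_kv_j$ and $\E_Q\sum\beta_{kj}u'_kv'_j$ become equal. Each replacement costs at most $\kappa|\cI|B_1(\beta)/2$. Hence $B(\beta')\le(1+\kappa|\cI|)B_M(\beta)$. Choose $\kappa$ small and then $M$ large.
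\end{proof}

\subsection{A least favorable family}

\begin{lemma}\label{l:lfav}
Fix $M\ge1$ and $z>0$. There are statistics $Z_n$, asymptotically standard normal under $P_0$, with the following property. For every $h\in(-1,1)$ and all large $n$, there are a law $\bar P_h$ and a finitely supported prior on $\cN_n$ such that:
\begin{enumerate}
\item[(i)] $\tau^P=\tau+(h+o(1))\Lambda_{n,M}(z)/\theta_D$, uniformly on the support of the prior;
\item[(ii)] the prior mixture of $P^{\otimes n}$ is within $1/n$ of $\bar P_h^{\otimes n}$ in total variation;
\item[(iii)] $\log(d\bar P_h^{\otimes n}/dP_0^{\otimes n})=hzZ_n-h^2z^2/2+o_{P_0}(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants may depend on $M$ and $z$.

\emph{Step 1: A saddle point.} The objective in $\Lambda_{n,M}$ is convex, continuous and coercive on a closed affine subset of $L^2(Q)$. It therefore has a minimizer $\beta$; write $\sigma=\sigma(\beta)$. The function $z\sigma(\beta')/\sqrt n+\E_Q[\beta'^\top b]$ is convex and continuous in $\beta'$. It is affine and weakly continuous in $b$, which ranges over the weakly compact convex set $\mathcal B_M$. By the minimax theorem \citep{sion}, the infimum over $\beta'$ and the maximum over $b$ can be exchanged. So there is a $b\in\mathcal B_M$ for which $\beta$ minimizes this function, and
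\begin{equation}\label{e:saddle}
\Lambda_{n,M}(z)=z\sigma/\sqrt n+\E_Q[\beta^\top b].
\end{equation}
Put $\gamma=z/(\sqrt n\rho\sigma)=O(n^{-1/2})$. The derivative at $\beta$ in a direction $\beta'$ is $\rho^{-1}\E[\beta'^\top(\gamma\Omega\beta+\pi_eb)]$. It vanishes for all $\beta'$ with values in $\cA(0)$, so Lemma~\ref{l:foc} applies at almost every $x$. We ignore the exceptional null set. With $d$ and $\nu$ from that lemma,
\begin{equation}\label{e:sizes}
\sup\big(\gamma|\beta|+|d|+|\nu|\big)\le K\big(n^{-1/2}+\max\epsilon_k\delta_j\big),\qquad\|d\|_{2,Q}\le Kn^{-1/2}.
\end{equation}
By \eqref{e:range}, it follows that $\|\nu_j\|_{2,Q}\le Kn^{-1/2}+M^2\epsilon_\infty\delta_j=o(\delta_j)$.

Choose $M$-feasible pairs $(u^i,v^i)$, $i=1,\dots,L$, with repetitions allowed, such that $b'_{kj}=L^{-1}\sum_iu^i_kv^i_j$ satisfies $\|b'-b\|_{2,Q}\le1/n$. By adding the pairs $(-u^i,-v^i)$ to the list, we may assume that $\sum_iu^i=0$ and $\sum_iv^i=0$.

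\emph{Step 2: Perturbations whose average is small.} Put $h_1=|h|^{1/2}$ and $h_2=\operatorname{sgn}(h)h_1$. Let $y^i_e=h\gamma\chi$, and use triangularity to define $(y^i_g)_{g\in\cK}$ by $[y^i]_k=-h_1u^i_k$. Let
\[
d^i_{g,j}=\begin{cases}h\nu_j-h_2v^i_j,&g>s_j,\\ hd_{g,j},&g\le s_j,\end{cases}
\qquad f^i=(1+y^i_E)(1+d_E^{i\top}\Sigma_E^{-1}U).
\]
By \eqref{e:range} and \eqref{e:sizes}, the functions $y^i$, $d^i$ and $f^i-1$ are uniformly $o(\zeta)$. The average $\bar f=L^{-1}\sum_if^i$ is
\[
\bar f=1+h\gamma E_e\chi+\bar d_E^\top\Sigma_E^{-1}U,\qquad\bar d_g=L^{-1}\sum_i(1+y^i_g)d^i_g .
\]
It is the $P_0$-density of a law $\bar P_h$.

We compute $\bar d$ from \eqref{e:foc}. For cohort $e$, $\bar d_e=(1+h\gamma\chi)hd_e$. For $g\in\cK$ with $g\le s_j$, $\bar d_{g,j}=hd_{g,j}$. For $(k,j)\in\cI$,
\[
[\bar d_{\cdot,j}]_k=L^{-1}\sum_i(1-h_1u^i_k)(h\nu_j-h_2v^i_j)=h(\nu_j+b'_{kj})=h[d_{\cdot,j}]_k+h(b'_{kj}-b_{kj}).
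\]
Triangularity now gives $\|\bar d-hd\|_{2,Q}=O(1/n)$. By \eqref{e:decomp},
\begin{equation}\label{e:fbar}
\|\bar f-1-h\gamma\beta^\top\phi\|_{2,P_0}=O(1/n),\qquad\|\gamma\beta^\top\phi\|_{2,P_0}=z/\sqrt n .
\end{equation}
Let $Z_n=(n\gamma/z)P_n[\beta^\top\phi]$. It has mean zero and variance one, and its summands are uniformly small by \eqref{e:sizes}. So it is asymptotically standard normal. Since $\sup|\bar f-1|\to0$, \eqref{e:fbar} and Chebyshev's inequality give $nP_n(\bar f-1)=hzZ_n+o_{P_0}(1)$ and $nP_n(\bar f-1)^2=h^2z^2+o_{P_0}(1)$. Expanding the logarithm proves (iii).

\emph{Step 3: The prior.} Partition the covariate space into $n^3$ cells of equal $\bar P_h$-probability. Consider, for all $i$, $k$ and $j$, the functions
\begin{equation}\label{e:list}
\E[f^i\mid X],\quad\E[f^i\beta^\top\phi\mid X],\quad\pi_e(u^i_k)^2,\quad\pi_e(v^i_j)^2,\quad\pi_eJ^i,
\end{equation}
where $J^i=\sum_{(k,j)}\beta_{kj}(h_1u^i_k+h\gamma\chi)(h\nu_j-h_2v^i_j)$. Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. We can therefore split each cell into $L$ pieces so that each function in \eqref{e:list} has the same $P_0$-integral on all $L$ pieces.

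Independently in each cell, label the pieces by a uniformly random cyclic shift of $1,\dots,L$. Let $\iota(x)$ be the label at $x$, and let $P$ have $P_0$-density $f^{\iota(X)}$. For every labeling and every cell, a function in \eqref{e:list} evaluated at $i=\iota(X)$ has the same integral as its average over $i$. In particular, $P$ is a probability law that gives each cell mass $n^{-3}$.

If the $n$ observations fall in distinct cells, their labels are independent and uniform. On that event the mixture density equals the density of $\bar P_h^{\otimes n}$. The complement has probability at most $1/n$ under both laws. This proves (ii).

\emph{Step 4: Membership in $\cN_n$.} Since $\E f^{\iota(X)}=1$, we have $\E y_E^{\iota(X)}=0$. The shifts $d^\iota_{g,j}$ agree for all $g>s_j$. Lemma~\ref{l:tilt} thus gives $P\in\cM$ and $\theta_D^P=\theta_D+o(1)$. We also have $\mathrm{TV}(P,P_0)=o(\zeta)$, $\rho^P=\rho$, $dQ^P=(1+h\gamma\chi)\,dQ$, and
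\begin{equation}\label{e:errors}
1-\frac{r_k}{r_k^P}=\frac{h_1u_k^\iota+h\gamma\chi}{1+h\gamma\chi},\qquad\mu^P_j-\mu_j=h\nu_j-h_2v_j^\iota .
\end{equation}
By Step 3, $\|u_k^\iota\|_{2,Q}\le\epsilon_k$ and $\|v_j^\iota\|_{2,Q}\le\delta_j$. The $L^2(Q^P)$ norms of the errors in \eqref{e:errors} are therefore at most $(h_1+o(1))\epsilon_k$ and $(h_1+o(1))\delta_j$. As $h_1<1$, $P\in\cN_n$ for large $n$.

\emph{Step 5: The target.} Lemma~\ref{l:rem} under $P$, together with \eqref{e:errors} and Step 3, gives
\[
\theta_D^P(\tau^P-\tau)=\rho^{-1}\E[\bar f\beta^\top\phi]-\E_Q\Big[L^{-1}\sum_iJ^i\Big].
\]
By \eqref{e:fbar}, the first term is $hz\sigma/\sqrt n+O(\sigma/n)$. The expectation being subtracted is
\[
-h\E_Q[\beta^\top b']+h^2\gamma\,\E_Q\Big[\chi\sum_{(k,j)}\beta_{kj}\nu_j\Big]=-h\E_Q[\beta^\top b]+O(\sigma/n)+o(n^{-1/2}).
\]
All error terms are $o(\sigma/\sqrt n)$, and hence $o(\Lambda_{n,M}(z))$. Now \eqref{e:saddle} proves (i).
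\end{proof}

\subsection{The main result}\label{s:pfmain}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Fix $\eta>0$ and take $M$ from Lemma~\ref{l:trunc}.

\emph{Lower bound.} Let $0<h'<h<1$. Suppose that, along a subsequence, an estimator satisfies \eqref{e:tails} with $\ell\le h'\Lambda_{n,M}(z)/\theta_D$. Test the prior for $-h$ in Lemma~\ref{l:lfav} against the prior for $h$ by rejecting when $\hat\tau>\tau$. By (i), both error probabilities are eventually at most $\alpha$. By (ii), the same test separates $\bar P_{-h}^{\otimes n}$ from $\bar P_h^{\otimes n}$ with total error at most $2\alpha+2/n$.

By (iii), these two laws form an experiment that converges to $N(-hz,1)$ against $N(hz,1)$. The Neyman--Pearson lemma shows that the smallest total error tends to $2\Phi(-hz)>2\alpha$, a contradiction. Hence eventually
\[
\ell_n(\alpha)\ge h'\Lambda_{n,M}(z)/\theta_D\ge h'\Lambda_n(z)/\{(1+\eta)\theta_D\}.
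\]
Let $h'\uparrow1$ and $\eta\downarrow0$.

\emph{Upper bound.} Take a weight $\beta_1$ whose objective is at most $(1+\eta)\Lambda_n(z)$. Let $\beta$ be its truncation from Lemma~\ref{l:trunc}, and put $\bar\sigma=(1+\eta)\sigma(\beta_1)$. Then
\[
\sup|\beta|\le M\bar\sigma,\qquad\sigma(\beta)\le\bar\sigma,\qquad z\bar\sigma/\sqrt n+B(\beta)\le(1+\eta)^2\Lambda_n(z).
\]
Let $\beta^D$ be the constant weight that, for each $j$, puts $c_j^D$ on a control group attaining $\bar\epsilon_{s_j}$. By \eqref{e:Bbounds}, $B(\beta^D)\le R_D$. Define
\[
\hat\tau=\tau+P_n[\beta^\top\phi]\big/P_n[\beta^{D\top}\phi].
\]

Consider any sequence $P\in\cN_n$. Means of bounded functions differ by $O(\zeta)$ between $P$ and $P_0$. Lemma~\ref{l:rem} with constant weights then shows that $\rho^P,\theta_Y^P,\theta_D^P$ and $\tau^P$ are within $O(\zeta)$ of their pilot values. Also $P_n[\beta^{D\top}\phi]=\rho\theta_D+o_P(1)$. We have
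\[
\hat\tau-\tau^P=P_n\psi\big/P_n[\beta^{D\top}\phi],\qquad\psi=\{\beta-(\tau^P-\tau)\beta^D\}^\top\phi .
\]
The weight in $\psi$ is admissible for $c^Y-\tau^Pc^D$. Lemma~\ref{l:rem} therefore gives
\[
|\E_P\psi|\le\rho^P\{B(\beta)+K\zeta R_D\}=\rho B(\beta)+o(\Lambda_n(z)).
\]
The last step uses \eqref{e:first} and the inequalities in Proposition~\ref{p:closed}(a), which are proved independently below.

The variable $\psi/(\rho\bar\sigma)$ is bounded uniformly in $n$, and its second moment under $P$ is at most $1+o(1)$. Apply the central limit theorem along subsequences on which its variance converges. For either sign,
\[
\limsup_nP\big(\pm(\hat\tau-\tau^P)>(1+\eta)^4\Lambda_n(z)/\theta_D\big)\le\Phi(-(1+\eta)z)<\alpha .
\]
The sequence was arbitrary, so eventually $\ell_n(\alpha)\le(1+\eta)^4\Lambda_n(z)/\theta_D$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Closed forms}\label{s:pfclosed}

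\begin{proof}[Proof of Proposition~\ref{p:closed}]
(a) The constant weight that puts $c_j$ on a control group attaining $\bar\epsilon_{s_j}$ has $B\le R$ and $\sigma\le K$. For the converse, let $\mathbb W$ be a standard Brownian motion and set
\[
u_k=\mathbb W(\epsilon_k^2),\qquad v_j=\operatorname{sgn}(c_j)\,\delta_j\,\mathbb W(\bar\epsilon_{s_j}^2)/\bar\epsilon_{s_j}.
\]
These variables obey the second-moment bounds. For $(k,j)\in\cI$ we have $\E[u_kv_j]=\operatorname{sgn}(c_j)\delta_j\bar\epsilon_{s_j}$, which does not depend on $k$. Taking $\tilde X$ constant shows that every admissible $\beta$ has $B(\beta)\ge\sum_j|c_j|\delta_j\bar\epsilon_{s_j}=R$. Since $\sigma(\beta)\ge1/K$, the inequalities follow. The last claim then follows from Proposition~\ref{p:main}.

(b) The weight $\beta_\cR$ is uniformly bounded, so $B(\beta_\cR)=o(n^{-1/2})$ by \eqref{e:Bbounds}. Thus $\sqrt n\Lambda_n(z)\le z\sigma_\cR+o(1)$.

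Conversely, let $\beta$ be within $1/n$ of the infimum. Then $B(\beta)=O(n^{-1/2})$, and \eqref{e:Bbounds} gives $\sup|\beta_{kj}|\to0$ for $(k,j)\notin\cR$. Move each such entry to a pair in $\cR$ with the same $j$. If there is no such pair, then $c_j=0$ and we delete the entry. The new weight is admissible and supported on $\cR$, and $\sigma$ has changed by $o(1)$. Hence $\sigma(\beta)\ge\sigma_\cR-o(1)$, and
\begin{equation}\label{e:limit}
\sqrt n\Lambda_n(z)=z\sigma_\cR+o(1)\quad\text{for every }z>0 .
\end{equation}
Because $\cR$ is covering, $R_D=o(n^{-1/2})$ and \eqref{e:first} holds. Proposition~\ref{p:main} gives the first claim.

For the second claim, fix $z,\eta,N>0$ and take $M$ from Lemma~\ref{l:trunc}. By Lemma~\ref{l:lfav}, the mixtures indexed by $\vartheta=hz\in(-z,z)$ converge to the experiment $N(\vartheta,1)$. On their supports, $z\theta_D(\tau^P-\tau)/\Lambda_{n,M}(z)\to\vartheta$ uniformly. Let $\mathfrak r(z,N)$ be the minimax risk for $\vartheta$ in the limit experiment under the loss $\min(x^2,N)$. The asymptotic minimax theorem \citep[Chapter 7]{lecam} states that the lower limit of the minimax risks of convergent experiments is at least the minimax risk of their limit. With Lemma~\ref{l:trunc} and \eqref{e:limit}, it gives
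\[
\inf_{\hat\tau}\sup_{P\in\cN_n}n\E_P(\hat\tau-\tau^P)^2\ \ge\ \frac{n\Lambda_{n,M}(z)^2}{z^2\theta_D^2}\{\mathfrak r(z,N)-o(1)\}\ \ge\ \frac{\mathfrak r(z,N)}{(1+\eta)^2}\,\frac{\sigma_\cR^2}{\theta_D^2}-o(1).
\]
As $z\to\infty$, $\mathfrak r(z,N)$ tends to the unrestricted minimax risk $\E\min(Z^2,N)$, where $Z$ is standard normal. Let $N\to\infty$ and $\eta\downarrow0$.
\end{proof}

\end{document}
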